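\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\vcut}{\textsc{V-cut}}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathbb I}
\newcommand{\Tr}{\mathbb P}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning in Unknown Markov Games\\ Beyond the Empirical Nash Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic Markov games in which the learner never sees the opponent's actions. Known guarantees compare the learner with the minimax value or with the empirical Nash value, and a single episode of optimal play by the opponent makes these two benchmarks equal. We compete with a larger benchmark, in which the Bellman inequalities only have to hold when summed over intervals of time, up to a credit $D$. It dominates the value of the game in which the opponent is confined to its average behavior over windows of about $D/H$ visits. With $N$ states, $A$ actions, horizon $H$ and a fixed initial state, our algorithm has regret $\Ot(HN\sqrt{AK}+N^2D)$ after $K$ episodes. The term $N^2D$ is optimal up to logarithms. Hence windows of length of order $\sqrt K$ are free, and this order cannot be increased. The same leading term holds for adversarial initial states. It is smaller by $\sqrt H$ than the best published bound for the weaker empirical Nash value. A polynomial-time variant has the same dependence on $K$, $A$ and $D$.
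\end{abstract}

\section{Introduction}

In a Markov game (MG) \citep{shapley}, several players jointly drive a common state. We control one of them for $K$ episodes of length $H$. The game is \emph{unknown}: we are given neither its transitions nor its returns, and the actions of the other players stay hidden.

\citet{tian} showed that regret against the best policy in hindsight can be exponential in $H$ in this setting. They competed instead with the minimax value, and obtained regret $\Ot(H^2S^{1/3}A^{1/3}K^{2/3})$, where $S$ is the number of states per step and $A$ is the number of our actions.

The minimax value asks nothing extra of a learner that faces a weak opponent. \citet{liua} therefore introduced the \emph{empirical Nash value}, in which the opponent may use at each state only the distributions that it chose there in some episode. \citet{liub} recently proved a bound of $\Ot(H^{3/2}N\sqrt{AK})$ against this value, where $N\le HS$ is the total number of states. To our knowledge this is the strongest published guarantee.

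The empirical Nash value is still determined by the opponent's best episodes. If the opponent plays badly $K-1$ times and optimally once, it equals the minimax value. It also ignores frequencies. Suppose that the opponent in matching pennies repeats heads, heads, tails. Then the empirical Nash value is $1/2$, although playing heads earns $2/3$. At the other extreme, one cannot in general match the best response to the opponent's average behavior over the whole run \citep{mannor}. This leaves two questions.
\begin{center}
\textbf{Q1.}~~\emph{Can we compete with a benchmark that averages the opponent's play over time?}\\[3pt]
\textbf{Q2.}~~\emph{How much averaging is compatible with $\sqrt K$ regret?}
\end{center}

\textbf{Contributions.} We answer both questions. Our benchmark is the best value function, chosen in hindsight, whose Bellman inequalities hold on every interval of episodes up to a credit $D$. At $D=0$ it already dominates the empirical Nash value. Credit $2H(\tau-1)$ allows averaging over windows of $\tau$ visits.
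\begin{itemize}
\item For a fixed initial state, our algorithm \vcut{} has regret $\Ot(HN\sqrt{AK}+N^2D)$ (Theorem~\ref{thm:main}). The cost of credit is additive, even though the inequalities may fail in a constant fraction of the episodes. Windows of $\sqrt{AK}/N$ visits leave the rate unchanged.
\item The term $N^2D$ is necessary up to logarithms, and windows of length $\tau$ force regret $\Omega(\tau)$ (Theorem~\ref{thm:lower}). So the answer to Q2 is a window length of order $\sqrt K$.
\item For adversarial initial states the leading term is still $\Ot(HN\sqrt{AK})$ (Theorem~\ref{thm:init}). This strengthens both the benchmark and the rate of \citet{liub}. None of our bounds depends on the opponent's action space.
\end{itemize}
\vcut{} is not computationally efficient. Appendix~\ref{app:poly} gives two polynomial-time variants. For a fixed initial state, one has regret $\Ot(H^2N^{3/2}\sqrt{AK}+H^2N^3D)$. The other improves the bound of \citet{tian} for every $K$, by a factor $H^{1/3}$.

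\subsection{Related work}

\textbf{Online MGs.} Regret against the minimax value goes back to \citet{brafman}, and \citet{xie} obtain $\sqrt K$ regret when the opponent's actions are observed. \citet{appel} obtain $\sqrt K$ regret without that observation, against the value of the game in which the opponent moves after seeing our action. The closest work is \citet{liub}. Like them, we keep a distribution over candidate value functions. They update it by mirror descent after every episode, and their analysis uses the Bellman inequality episode by episode.

\textbf{Benchmarks that adapt to the opponent.} \citet{mannor} study the best response to the opponent's empirical stationary policy, show that it is unattainable, and attain a convex relaxation asymptotically. In repeated games, \citet{bernstein} treat both opponents restricted in each round and opponents restricted through block averages. Our windows carry the second notion to unknown MGs. Bounding all interval sums is also how burstiness is measured in queueing \citep{cruz}.

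\textbf{Corrupted MDPs.} \citet{lykouris} and \citet{jin} pay for the total deviation from one fixed model. That total is linear in $K$ for a cycling opponent, whereas our credit can stay bounded.

\textbf{Techniques.} We cut pyramids at a balanced point, an idea that \citet{chen} introduced for fixed points of $\ell_\infty$-contractions. We find such points with the convex program of semi-discrete optimal transport \citep{aurenhammer}. Our graded thresholds are borrowed from list labeling \citep{itai}. Other borrowed ideas are credited where they are used.

\section{Background and problem setup}

\subsection{Markov games: setup and notation}

\paragraph{Model.} The states form disjoint layers $\cS_1,\dots,\cS_H$, with union $\cS$, followed by a terminal layer $\cS_{H+1}=\{\bot\}$. Put $N=|\cS|$, $S=\max_h|\cS_h|$ and $S_1=|\cS_1|$. At each state we have at most $A$ actions, and the opponent has finitely many. Actions $a,b$ at $s\in\cS_h$ produce a return $r(s,a,b)\in[0,1]$ and a next state drawn from $\Tr(\cdot\mid s,a,b)\in\Delta(\cS_{h+1})$.

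\paragraph{Interaction protocol.} Episode $k$ starts at $s_1^k\in\cS_1$. The players then follow Markov policies $\mu^k$ and $\nu^k$, drawing their actions independently. The choices of $s_1^k$ and $\nu^k$ may depend on everything that happened before. We see only the states, our actions and the returns. Let $G_k$ be the total return in episode $k$.

\paragraph{Value functions.} A \emph{table} is a function $V:\cS\to[0,H]$, extended by $V(\bot)=0$. Write
\[
\D_{\mu,\nu}[r+\Tr V](s)=\E_{a\sim\mu(s),\,b\sim\nu(s),\,s'\sim\Tr(\cdot\mid s,a,b)}\bigl[r(s,a,b)+V(s')\bigr],
\]
and let $V^{\mu,\nu}(s)$ be the expected return from $s$ under $(\mu,\nu)$. Sets $\mathcal N(s)$ of mixed actions of the opponent define a table by
\begin{equation}\label{eq:restricted}
V(s)=\max_{\mu(s)}\ \min_{\nu(s)\in\mathcal N(s)}\D_{\mu,\nu}[r+\Tr V](s).
\end{equation}
If $s\in\cS_h$ and $\mathcal N(s)$ is empty, we set $V(s)=H-h+1$. Allowing all mixed actions gives the minimax value $V^*$. Taking $\mathcal N(s)=\{\nu^1(s),\dots,\nu^K(s)\}$ gives the empirical Nash value $V^{\rm emp}$.

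\subsection{Problem setup}

The \emph{slack} of a Markov policy $\mu$ and a table $V$ in episode $k$ is
\[
\sigma_k(s)=\I\{s\text{ is visited in episode }k\}\,\bigl(\D_{\mu,\nu^k}[r+\Tr V](s)-V(s)\bigr).
\]

\begin{definition}
A table $V$ is a \emph{$D$-certificate} if there is a Markov policy $\mu$ such that
\[
\sum_{k\in\mathcal I:\ s_1^k=x}\sigma_k(s)\ge-D
\]
for all $s\in\cS$, all $x\in\cS_1$ and all intervals $\mathcal I\subseteq[K]$. The regret with credit $D$ is
\[
\Reg_D(K)=\sup_{D\text{-certificates }V}\ \sum_{k=1}^K\bigl(V(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\bigr).
\]
\end{definition}

The set of certificates is determined by the realized play, so the definition assumes nothing about the opponent.

Our main example is a \emph{$\tau$-window value}. For each pair $(x,s)$, list the visits to $s$ made in episodes that start at $x$. Split the list into consecutive windows of at most $\tau$ visits, in any way and with hindsight. Let $\mathcal N(s)$ consist of the averages of $\nu^k(s)$ over these windows, and let $V^{\rm win}$ solve \eqref{eq:restricted}. Backward induction gives $V^{\rm win}\ge V^{\rm emp}\ge V^*$. In the matching pennies example, windows of length $3$ give $V^{\rm win}=2/3$.

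\begin{lemma}\label{lem:examples}
The tables $V^*$ and $V^{\rm emp}$ are $0$-certificates. The empirical Nash value computed after discarding any $C$ episodes is an $HC$-certificate. Every $\tau$-window value is a $2H(\tau-1)$-certificate.
\end{lemma}
\begin{proof}
Let $\mu$ attain the maxima in \eqref{eq:restricted}. Every slack is at least $-H$, and it is nonnegative when $\nu^k(s)\in\mathcal N(s)$. This proves the first two claims. By linearity in $\nu^k(s)$, the slacks of a whole window have a nonnegative sum. An interval consists of whole windows and at most two partial ones, each with at most $\tau-1$ visits.
\end{proof}

Throughout, $p\in(0,1)$ is a failure probability, $\iota=2\ln(4NAK/p)$, and $\Ot$ hides powers of $\iota$.

\section{Hardness of competing with averaged play}

Averaging has a price, even for a learner that knows the game.

\begin{theorem}[Lower bounds]\label{thm:lower}
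Each claim below holds for some MG with one initial state and $A=2$, and for some opponent, against every algorithm and with probability one.
\begin{enumerate}
\item[(a)] Let $S\ge4$ be a power of two, $H=1+\log_2S$ and $K\ge S+S^3D$. Then
\[
\Reg_D(K)\ge S^2D/8=\Omega(N^2D/\log^2N).
\]
\item[(b)] Let $S=H=2$, and let $\tau\le K$ be even. Then the regret against some $\tau$-window value is at least $\tau/6$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For (a), the opponent presents a binary tree whose leaves all pay the same. Credit lets a leaf claim a slightly higher value until it has been visited many times, so we lose order $SD$ before all claims are ruled out. The opponent then retires one root-to-leaf path and lowers the returns of the leaves, which renews all the claims. A retired path uses one state per layer, so this can be repeated order $S$ times. Part (b) is a finite-time form of the obstruction found by \citet{mannor}.

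\section{The \vcut{} algorithm}\label{sec:alg}

In this section every episode starts at the same state $x$. The algorithm holds a table $U$ and checks at each state whether the value $U(s)$ is being earned. It has one parameter, a \emph{fee} $\Delta=H2^{-m}$ with $m\ge0$ an integer. Put
\[
\lambda=\frac{\Delta}{36H^2},\qquad L=\frac{12A\iota^2}{\lambda}+D+1+H.
\]

\paragraph{Tests.} Each state $s$ has one open \emph{test}. A test consists of a fresh copy of the bandit algorithm of Appendix~\ref{app:bandit} and a balance that starts at $L-H$. When $s$ is visited, the bandit chooses our action and receives the gain
\[
g=r+U(s')-U(s),
\]
where $r$ and $s'$ are the observed return and next state. We add $g+3\lambda g^2$ to the balance. The test \emph{fails} if its balance becomes negative. All algorithms in this paper obey the following rule.
\begin{quote}
\textbf{(R)} While a test at $s$ is open, $U(s)$ stays fixed and no entry of $U$ increases. Tables change only between episodes, and failed tests are closed before the next episode.
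\end{quote}

\paragraph{Pyramids.} For $s\in\cS\cup\{\bot\}$, let
\[
\Pi_s(U)=\bigl\{W\in[0,H]^{\cS}:\ W(s)-U(s)\ge W(s')-U(s')\text{ for all }s'\in\cS\cup\{\bot\}\bigr\}.
\]
A failure at $s$ will show that $\Pi_s(U)$ contains no certificate. We keep an absolutely continuous measure $\xi$ on the remaining candidates, and we want every pyramid to have substantial mass.

Given $\alpha\in(0,1/4]$, let $J=\lceil\log_2(2N)\rceil$ and $\theta_j=\frac{\alpha}{2N}(1+j/J)$ for $0\le j\le J$. Let $\Fill_j(U)$ be a fixed choice of minimizer of
\begin{equation}\label{eq:fill}
F(U')=\int\max_{s\in\cS\cup\{\bot\}}\bigl(W(s)-U'(s)\bigr)\,\xi(dW)+\theta_j\sum_{s\in\cS}U'(s)
\end{equation}
over all $U'\in\mathbb R^{\cS}$ with $U'\le U$, where $U'(\bot)=0$. This lowers $U$ until each nonterminal pyramid has mass at least $\theta_j$.

\begin{algorithm}[ht]
\caption{One stage, given a probability measure $\xi$ and a parameter $\alpha$}\label{alg:stage}
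\begin{algorithmic}[1]
\State Set $U\gets\Fill_J(H\mathbf 1)$ and open a new test at every state.
\Loop
\State Play one episode with the open tests.
\While{an open test, say at $s$, has failed}
\State \emph{Cut:} set $\xi$ to zero on $\Pi_s(U)$, without renormalizing.
\State If this is the $N$th cut, close all tests and stop. The stage is \emph{complete}.
\State Find the least $j$ such that $\Fill_j(U)$ differs from $U$ in at most $2^j$ entries.
\State Set $U\gets\Fill_j(U)$, and replace the tests at the entries that changed.
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Runs.} A \emph{run with target $v<H$} starts from the uniform distribution on $\{W\in[0,H]^{\cS}:W(x)\ge v\}$. It executes stages with $\alpha=1/4$, renormalizing $\xi$ between them. If $T=\lceil8N\ln(2HK)\rceil$ stages are completed, the run stops and \emph{refutes} $v$. Put $M=6NJ^2T$ and $R=2ML$.

\paragraph{Searching for the target.} \vcut{} keeps a pair $(\bar v,j)$, initially $(H,0)$. With $\Delta_j=H2^{-j}$, it repeatedly starts a run with target $v=\bar v-\Delta_j$.
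\begin{itemize}
\item If the run refutes $v$, then $\bar v\gets v$ and $j\gets\max\{j-1,0\}$.
\item If $j<m$ and $\lceil R/\Delta_j\rceil$ episodes pass without a refutation, the run \emph{times out} and $j\gets j+1$.
\end{itemize}
Surplus earned at high targets pays for later refutations, in the spirit of \citet{mertens}.

\begin{theorem}[Regret bound]\label{thm:main}
Suppose that the initial state is fixed, and let $D\ge0$. With a suitable fee, \vcut{} satisfies, against any opponent and with probability at least $1-p$,
\[
\Reg_D(K)=\Ot\bigl(HN\sqrt{AK}+N^2D\bigr).
\]
\end{theorem}

The choice $D=H\sqrt{AK}/N$ requires no knowledge of the opponent. By Lemma~\ref{lem:examples}, it gives regret $\Ot(HN\sqrt{AK})$ simultaneously against all $\tau$-window values with $\tau\le1+\sqrt{AK}/(2N)$. The same bound holds against the empirical Nash value with any $\sqrt{AK}/N$ episodes discarded.

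\paragraph{Comparison with earlier algorithms.} The analyses of \citet{tian} and \citet{liub} add up Bellman inequalities with weights that vary from visit to visit. This is harmless when every slack is nonnegative. With credit, a weighted sum of slacks can lose $D$ times the total variation of the weights. \vcut{} uses only unweighted sums over intervals, and only $\Ot(N^2)$ of them in a run, however long the run lasts.

\section{Adversarial initial states and multi-player games}

A separate copy of \vcut{} for each initial state would lose a factor $\sqrt{S_1}$ in the leading term. Appendix~\ref{app:init} avoids this loss by adding a few tables that are shared among all initial states.

\begin{theorem}[Adversarial initial states]\label{thm:init}
For every $D\ge0$ there is an algorithm such that, against any opponent and any choice of initial states, with probability at least $1-p$,
\[
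\Reg_D(K)=\Ot\bigl(HN\sqrt{AK}+S_1^2N^3D\bigr).
\]
\end{theorem}

In a general-sum game with several opponents, treat their joint action as the action of one opponent, and let $r$ be our own return. Our algorithms never refer to the opponent's action space, so we obtain the following.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:init} hold in multi-player general-sum MGs, with $A$ the number of our own actions and with no dependence on the number of players.
\end{corollary}

\section{Proof sketch of Theorem~\ref{thm:main}}

The full proof is in Appendix~\ref{app:main}.

\paragraph{Cuts are valid.} If a certificate lies in $\Pi_s(U)$, then under its policy the expected gain at $s$ was at least the slack at every visit of the current test. The slacks sum to at least $-D$, so the bandit keeps the balance nonnegative. Each cut removes an $\Omega(1/N)$ fraction of the candidates. A target that some certificate supports therefore meets only $\Ot(N^2)$ cuts.

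\paragraph{Few tests are opened.} Restoring exact balance after a cut could move all $N$ entries of $U$, which would lead to $N^3$ tests. The graded thresholds ensure that a repair moving about $2^j$ entries is needed only once in about $2^j/J$ cuts. A run thus opens at most $M=\Ot(N^2)$ tests.

\paragraph{Regret bound.} The gains telescope along an episode, and their squares cost only the fee. Each test loses at most $L=\Ot(H^2A/\Delta+D)$. The search over targets adds a logarithmic factor, so the regret is $\Ot(\Delta K+ML)$. It remains to tune $\Delta$.

\section{Conclusion and Future Work}

A learner that never sees its opponent can compete with the opponent's play averaged over windows of order $\sqrt K$, at no cost in the rate. We did not settle the following points.

\textbf{Computation.} Our polynomial-time $\sqrt K$ algorithm assumes a fixed initial state and loses a factor $H\sqrt N$ in the leading term. An efficient run with $\Ot(N^2)$ tests would remove that loss.

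\textbf{Sharper polynomial factors.} Our lower bound matches the additive term for certificates with one initial state. For window values alone, or for many initial states, the best coefficient may be smaller than ours. The leading term is within $\sqrt N$ of the MDP lower bound $\Omega(H\sqrt{NAK})$ of \citet{domingues}, and we prove no better lower bound for it.

\appendix

\section{Proof of the lower bounds}\label{app:lower}

In both games, an action of the opponent specifies the return at the current state, from a finite set, and a successor for each of our two actions.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n=S/2$ and $\eps=n^2D/(2K)\le1/n$. Layer $1$ is $\{x\}$, and each of the layers $2,\dots,H$ has $2n$ states. The opponent arranges some of these states as a complete binary tree, with its root in layer $2$ and $n$ leaves in layer $H$. Both actions lead from $x$ to the root. At an inner node, our action selects the child.

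Split the episodes into $n$ phases of length at most $2K/n$. In phase $j$, the state $x$ pays $j\eps$, inner nodes pay $0$, and leaves pay $(n-j)\eps$. Every policy therefore earns $n\eps$ in every episode.

At the end of phase $j$, some leaf has had at most $2K/n^2$ visits in that phase. The opponent retires the path from the root to this leaf, which we call path $j$, and puts unused states in the vacated positions. Each layer has enough states for $n$ replacements. A child is retired only together with its parent, so a node keeps the same children for as long as it is in the tree.

Set $V(x)=(n+1)\eps\le H$. Set $V=(n-j+1)\eps$ on path $j$, and $V=0$ on all other states. Let $\mu$ follow each retired path. We check the slacks.
\begin{itemize}
\item The slack at $x$ is zero, because the root in phase $j$ lies on path $j$.
\item The slack at an inner node of a retired path is zero.
\item The leaf of path $j$ has nonnegative slack before phase $j$. In phase $j$ it has slack $-\eps$ on at most $2K/n^2$ visits, for a total of at least $-D$. It is not visited afterwards.
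\item All other states have $V=0$ and hence nonnegative slack.
\end{itemize}
So $V$ is a $D$-certificate, and $\Reg_D(K)\ge K\eps=S^2D/8$. Finally, $S\le N\le S(1+\log_2S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\cS_2=\{y_0,y_1\}$. For the first $\tau/2$ episodes, action $a$ leads to $y_a$ and all returns are zero. Let $y_c$ be a state with at most $\tau/4$ visits so far. For the next $\tau/2$ episodes, $x$ pays $0$ and both actions lead to $y_c$, which pays $1$. From then on, $x$ pays $2/3$ and both actions lead to $y_{1-c}$, which pays $0$.

Put all visits to $y_c$ in one window, so that $V^{\rm win}(y_c)\ge2/3$. At $x$, let the first $\tau$ visits form one window. Let every other visit form its own window. Action $c$ then gives $V^{\rm win}(x)\ge2/3$. Every algorithm earns $\tau/2+\frac23(K-\tau)$, so its regret is at least $\tau/6$.
\end{proof}

\section{Proof for the \vcut{} algorithm}\label{app:main}

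\subsection{The bandit algorithm}\label{app:bandit}

We use log-barrier mirror descent \citep{wei}. To get a high-probability bound we track the largest importance weight, following \citet{lee}, and compensate for it with a bonus, as in \citet{foster}.

Index the visits of one test by $t=1,2,\dots$, and write $A$ for the number of actions at its state. There are at most $K$ visits. Also $|g_t|\le2H$ and $\lambda\le1/(36H)$. Put $\tilde g_t=g_t+2\lambda g_t^2$, so that $\tilde g_t^2\le2g_t^2$ and $\lambda|\tilde g_t|\le1$.

Let $\Omega$ be the set of distributions whose entries are all at least $1/(AK)$. Let $\eta=\lambda/(8\iota)$, $\psi(y)=y-1-\ln y$ and $d(u,\pi)=\sum_a\psi(u(a)/\pi(a))$. Start with $\pi_1$ uniform and $\rho_0=0$. At visit $t$, draw $a_t\sim\pi_t$ and set
\[
\rho_t(a)=\max_{i\le t}\frac1{\pi_i(a)},\qquad
\hat g_t(a)=\frac{\tilde g_t\,\I\{a_t=a\}}{\pi_t(a)},\qquad
\beta_t(a)=\frac{2\iota}{\lambda}\bigl(\rho_t(a)-\rho_{t-1}(a)\bigr),
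\]
\[
z_t=\hat g_t+\beta_t,\qquad
\pi_{t+1}=\arg\max_{\pi\in\Omega}\ \eta\langle\pi,z_t\rangle-d(\pi,\pi_t).
\]
Let $\E_t$ denote expectation given everything before the two actions at visit $t$ are drawn. Put $\bar g_t(a)=\E_t[g_t\mid a_t=a]$.

\begin{lemma}\label{lem:bandit}
There is an event $\cE$ of probability at least $1-p/2$ on which, for every test, every action $a$ and every $n$,
\[
\sum_{t\le n}\bar g_t(a)\le\sum_{t\le n}(g_t+3\lambda g_t^2)+\frac{12A\iota^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
\emph{Concentration.} Fix a test, an action $a$ and a power of two $q\in[1,2AK]$. Let $\chi_t=\I\{\rho_t(a)\le q\}$, which is predictable, and let $X_t=(\lambda/q)\chi_t\hat g_t(a)$. Then $|X_t|\le1$, and
\[
\E_tX_t=\frac{\lambda\chi_t}{q}\bigl(\bar g_t(a)+2\lambda\E_t[g_t^2\mid a_t=a]\bigr),\qquad
\E_tX_t^2\le\frac{2\lambda^2\chi_t}{q}\,\E_t[g_t^2\mid a_t=a].
\]
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\E_te^{-X_t}\le\exp(-\lambda\chi_t\bar g_t(a)/q)$. By Ville's maximal inequality, except with probability $e^{-\iota}$, every $n$ with $\rho_n(a)\le q$ satisfies $\sum_{t\le n}(\bar g_t(a)-\hat g_t(a))\le q\iota/\lambda$.

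Take a union bound over $a$, over $q$, and over the $KH$ steps at which a test can receive its first visit. The total failure probability is at most $p/2$. Choosing $q\in[\rho_n(a),2\rho_n(a)]$ gives
\begin{equation}\label{eq:opt}
\sum_{t\le n}\bar g_t(a)\le\sum_{t\le n}z_t(a)\qquad\text{for all }a\text{ and }n.
\end{equation}

\emph{Mirror descent.} Let $c_a=\eta\pi_t(a)z_t(a)$. Since $0\le\pi_t(a)\beta_t(a)\le2\iota/\lambda$, we have $|c_a|\le1/2$. Hence
\[
\max_{y>0}\bigl(c_a(y-1)-\psi(y)\bigr)=-c_a-\ln(1-c_a)\le c_a^2.
\]
For $u\in\Omega$, optimality of $\pi_{t+1}$ gives $\eta\langle u-\pi_{t+1},z_t\rangle\le d(u,\pi_t)-d(u,\pi_{t+1})-d(\pi_{t+1},\pi_t)$. Together these yield
\[
\eta\langle u-\pi_t,z_t\rangle\le d(u,\pi_t)-d(u,\pi_{t+1})+\sum_ac_a^2.
\]
Take $u=(1-1/K)e_a+\pi_1/K$, for which $d(u,\pi_1)\le A\ln K$. We have $\pi_t(\rho_t-\rho_{t-1})=1-\rho_{t-1}/\rho_t$ in each coordinate, and $\rho_t$ ranges from $A$ to at most $AK$. Therefore
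\[
B:=\sum_{t\le n}\langle\pi_t,\beta_t\rangle\le\frac{2\iota A(1+\ln K)}{\lambda}.
\]
Moreover, $\eta^{-1}\sum_ac_a^2\le2\eta\tilde g_t^2+\frac12\langle\pi_t,\beta_t\rangle$ and $2\eta\tilde g_t^2\le\lambda g_t^2$. Summing over $t$,
\[
\sum_{t\le n}\langle u,z_t\rangle
\le\sum_{t\le n}(g_t+3\lambda g_t^2)+\frac{3B}{2}+\frac{A\ln K}{\eta}
\le\sum_{t\le n}(g_t+3\lambda g_t^2)+\frac{11A\iota^2}{\lambda}.
\]
By \eqref{eq:opt}, the left side is at least $\sum_t\langle u,\bar g_t\rangle\ge\sum_t\bar g_t(a)-4H$. Finally, $4H\le1/\lambda$.
\end{proof}

From now on we work on $\cE$ and fix any $D$-certificate $V$, with policy $\mu$. The arguments are pathwise, so $V$ may depend on the entire play. Let
\[
Q=\{W\in[0,H]^{\cS}:\|W-V\|_\infty\le1/(2K)\}.
\]
This set occupies at least a fraction $(2HK)^{-N}$ of $[0,H]^{\cS}$.

\subsection{Two properties of tests}

\begin{lemma}[Failures are informative]\label{lem:sound}
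Assume (R). If the open test at $s\in\cS_h$ has failed, then the current table satisfies
\[
W(s)-U(s)<\max_{s'\in\cS_{h+1}}\bigl(W(s')-U(s')\bigr)\qquad\text{for all }W\in Q.
\]
In particular, $Q\cap\Pi_s(U)=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that some $W\in Q$ violates the claim. Let $U^k$ be the table in an episode $k$ in which the test was visited. By (R), for every $s'\in\cS_{h+1}$,
\[
U^k(s')-U^k(s)\ge U(s')-U(s)\ge W(s')-W(s)\ge V(s')-V(s)-1/K.
\]
At that visit we thus have $\langle\mu(s),\bar g_t\rangle\ge\sigma_k(s)-1/K$. The test has seen all visits to $s$ in an interval of episodes, so $\sum_t\langle\mu(s),\bar g_t\rangle\ge-D-1$. Some action $a$ then has $\sum_t\bar g_t(a)\ge-D-1$. By Lemma~\ref{lem:bandit} the balance is nonnegative, a contradiction.
\end{proof}

The next lemma is a pathwise substitute for the law of total variance as used by \citet{azar}.

\begin{lemma}[Accounting]\label{lem:account}
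Assume (R). If a procedure opens at most $M$ tests, then the episodes that it plays satisfy
\[
\sum_k\bigl(U^k(s_1^k)-\Delta-G_k\bigr)\le2ML.
\]
\end{lemma}

\begin{proof}
Consider one episode, with returns $r_h$, gains $g_h$ and values $u_h=U(s_h)$. Let $\kappa=12\lambda$, $\phi(u)=u+\kappa u^2$ and $\omega_h=1+2\kappa u_h\in[1,2]$. Since $u_{h+1}-u_h=g_h-r_h$,
\[
\omega_hg_h+\kappa(g_h-r_h)^2=\phi(u_{h+1})-\phi(u_h)+\omega_hr_h.
\]
Now use $(g_h-r_h)^2\ge g_h^2/2-1$ and $3\lambda\omega_h\le\kappa/2$, and sum over $h$:
\[
\sum_h\omega_h(g_h+3\lambda g_h^2)\le G_k-u_1+2\kappa H^2+\kappa H\le G_k-u_1+\Delta.
\]
Sum over episodes and group the left side by tests. By (R), the weight $\omega$ is constant within a test. A balance is nonnegative before each visit and falls by at most $H$, so the increments of a test sum to at least $-L$. Each test therefore contributes at least $-2L$.
\end{proof}

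\subsection{Stages and runs}

Write $p_s=\xi(\Pi_s(U))$. The pyramids partition $[0,H]^{\cS}$ up to a null set.

\begin{lemma}[Stages]\label{lem:stage}
Algorithm~\ref{alg:stage} is well defined and obeys (R). After each update of $U$,
\[
\frac{\alpha}{2N}\le p_s\le\frac\alpha N\quad(s\in\cS),\qquad p_\bot>0,\qquad 0\le U\le H.
\]
A stage opens at most $6NJ^2$ tests. A complete stage removes mass at least $\alpha/2$.
\end{lemma}

\begin{proof}
\emph{One fill.} Suppose that $\xi$ has mass at least $1-\alpha$, which exceeds $N\theta_j$. If $\min_sU'(s)=-t\le0$, then $F(U')\ge(1-\alpha-N\theta_j)t$. So \eqref{eq:fill} has a minimizer over $U'\le U$. Ties have measure zero, so $F$ is differentiable, with $\partial F/\partial U'(s)=\theta_j-\xi(\Pi_s(U'))$.

Let $p_s'$ denote the masses after the fill. The optimality conditions give $p_s'\ge\theta_j$ for all $s\in\cS$, with equality at every entry that moved. If an entry does not move, its pyramid can only shrink, so $p_s'\le p_s$. This also applies to $\bot$.

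\emph{Invariants.} At $U=H\mathbf 1$ we have $p_s=0$ for all $s\in\cS$. By induction, $\theta_0\le p_s\le\theta_J$ after every fill. Each cut thus removes mass between $\alpha/(2N)$ and $\alpha/N$, and the total mass stays at least $1-\alpha$. Hence $p_\bot\ge1-2\alpha>0$. Every $W\in\Pi_\bot(U)$ satisfies $W\le U$, so $U\ge0$.

The required $j$ exists because $2^J\ge N$. A cut at $s$ sets $p_s=0$, so the next fill moves $U(s)$ and replaces the failed test. Thus (R) holds.

\emph{Counting tests.} Let $\Psi_j=\sum_{s\in\cS}(\theta_j-p_s)_+$. It is zero after the first fill, and a cut raises it by at most $\alpha/N$.

We claim that no $\Fill_i$ increases $\Psi_j$. If $i\ge j$, the fill sets $\Psi_j$ to zero. If $i<j$, then for every $s\in\cS$,
\[
(\theta_j-p_s')_+-(\theta_j-p_s)_+\le p_s-p_s'.
\]
For a moved entry this holds because $p_s'=\theta_i<\theta_j$. For an unmoved entry it holds because $p_s'\le p_s$. The right sides sum to $p_\bot'-p_\bot\le0$, which proves the claim.

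Suppose that the algorithm selects $j\ge1$ after a cut. Then $\Fill_{j-1}$ would have moved more than $2^{j-1}$ entries, leaving each with mass $\theta_{j-1}$. By the claim, the current value of $\Psi_j$ is at least $2^{j-1}\alpha/(2NJ)$. The selected fill resets it to zero.

All cuts of the stage together add at most $\alpha$ to $\Psi_j$. So level $j$ is selected at most $4NJ/2^j$ times, and these fills open at most $4NJ$ tests. The first fill opens $N$ tests, and the fills at level $0$ open at most $N$. The total is at most $2N+4NJ^2\le6NJ^2$.
\end{proof}

\begin{lemma}[Runs]\label{lem:run}
A run with target $v$ obeys (R), opens at most $M$ tests, and has $U(x)\ge v$ in every episode. It refutes $v$ only if $v>V(x)-1/K$.
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:stage}. Since $p_\bot>0$, some $W$ with $W(x)\ge v$ satisfies $W\le U$, so $U(x)\ge v$.

Suppose that $v\le V(x)-1/K$. Then $Q$ lies in the initial support and has initial mass at least $(2HK)^{-N}$. By Lemma~\ref{lem:sound}, no cut meets $Q$. After $T$ complete stages, however, the surviving part of the initial measure would have mass at most $(7/8)^T<(2HK)^{-N}$.
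\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The remaining argument uses only the properties in Lemma~\ref{lem:run}. Let $v^\circ=V(x)-1/K$, and let $v_k$ be the target in episode $k$.

\begin{lemma}[Search]\label{lem:search}
There is a set $\cK$ of episodes such that $v^\circ-v_k\le\Delta$ for $k\notin\cK$, and
\[
\sum_{k\in\cK}(v^\circ-v_k+\Delta)+R\cdot\#\{\text{runs}\}\le(48m+6)R.
\]
\end{lemma}

\begin{proof}
The gap $y=\bar v-v^\circ$ never increases, and it stays nonnegative by Lemma~\ref{lem:run}. In a run at level $j$ we have $v^\circ-v_k=\Delta_j-y$.

Let $\cK$ consist of the episodes of the runs that time out, together with those of the last run if it is unfinished and has $j<m$. Any other episode belongs to a refuting run or to a run at level $m$, so $v^\circ-v_k\le\Delta$ there.

At most one refutation occurs at level $0$, because any later target at that level is at most $-H\le v^\circ$. Every other refutation lowers $j$ by one, and only timeouts raise it. Hence $\#\{\text{runs}\}\le2\#\{\text{timeouts}\}+2$. We charge $2R$ to each timeout.

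A timed-out run at level $j$ has $n_j=\lceil R/\Delta_j\rceil$ episodes, and $R\le n_j\Delta_j\le2R$. With its charge, it contributes at most $n_j(2\Delta_j-y)+2R$. This is nonpositive if $y\ge4\Delta_j$, and at most $6R$ otherwise.

Between two timeouts at level $j$ there is a refutation at level $j+1$, which lowers $y$ by $\Delta_j/2$. So at most $8$ timeouts at level $j$ have $y<4\Delta_j$, and all timeouts together contribute at most $48mR$. The unfinished run contributes at most $4R$, and the two uncharged runs contribute $2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:account} and~\ref{lem:run}, the sum of $v_k-\Delta-G_k$ over any run is at most $R$. With Lemma~\ref{lem:search}, this gives
\begin{equation}\label{eq:master}
\sum_k\bigl(V(x)-G_k\bigr)\le1+2\Delta K+(48m+6)\cdot2ML
\end{equation}
on $\cE$, for all $D$-certificates at once. By Azuma's inequality,
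\begin{equation}\label{eq:azuma}
\sum_k\bigl(G_k-V^{\mu^k,\nu^k}(s_1^k)\bigr)\le H\sqrt{2K\ln(2/p)}
\end{equation}
with probability at least $1-p/2$.

If $MA\le K$, choose $\Delta$ within a factor two of $H\sqrt{MA/K}$. Since $L=\Ot(H^2A/\Delta+D)$, we get
\begin{equation}\label{eq:size}
\Reg_D(K)=\Ot\bigl(H\sqrt{MAK}+MD\bigr).
\end{equation}
If $MA>K$, then \eqref{eq:size} holds because the regret is at most $HK$. Finally, $M=\Ot(N^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

We may assume $N^2A\le K$, as the bound is trivial otherwise. Choose $\eps\le H$ so that $H/\eps$ is a power of two and $HN\sqrt{A/K}\le\eps<2HN\sqrt{A/K}$.

Suppose first that $S_1ND>H^2A/\eps$. Run a separate copy of \vcut{} with fee $\eps$ for each initial state. The proof of \eqref{eq:master} applies to each copy, with $2\Delta K$ replaced by $2\eps$ times its number of episodes. The regret is $\Ot(\eps K+S_1N^2(H^2A/\eps+D))$, which is within the claimed bound.

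Otherwise, let $I\ge0$ be the largest integer with $2^I\eps\le H$ and $2^IS_1ND\le H^2A/\eps$. Put $\Delta=2^I\eps$.

\paragraph{Shared tables.} For $0\le i\le I$ we keep a table $U_i$ with its own tests and with parameters
\[
\text{fee }2^i\eps,\qquad \alpha_i=2^{-i}/4,\qquad \ell_i=\lceil\alpha_iK/N\rceil.
\]
Its measure starts uniform on $[0,H]^{\cS}$, and it executes stages one after another. A stage now also ends once $\ell_i$ episodes have elapsed, whether or not this table played them.

When a stage ends after $n$ episodes, we multiply the density outside $\Pi_\bot(U_i)$ by $e^{n/\ell_i}$ and renormalize. This favors candidates that exceed the table somewhere, as in feel-good sampling \citep{zhang}.

\paragraph{Searches.} If $\Delta<H$, each initial state $x$ also has its own copy of \vcut{}, with fee $\Delta$ and with
\[
R=2ML+E,\qquad E=2(I+2)S_1ND.
\]
Its timeouts count all episodes that start at $x$, whether or not it played them. If $\Delta=H$, there are no searches.

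\paragraph{Choosing who plays.} When an episode starts at $x$, table $i$ bids $U_i(x)-2^i\eps$. The search for $x$ bids its current target minus $\Delta$. The highest bidder plays the episode, with ties broken in a fixed order, and only its tests are visited. Let $b_k$ be the winning bid.

A shared test starts with $S_1D$ in place of $D$ in its balance. Call an episode a \emph{switch} if, after it, some shared table changes or some search starts a new run. At each switch, once all failures have been processed, we deposit $S_1D$ into every open shared test and $D$ into every open test of a search.

\paragraph{The earlier lemmas still apply.} The switches divide the life of a test into intervals. Within one interval, the winner depends only on the initial state. So the slacks that the test sees there sum to at least $-S_1D$ for a shared test, and to at least $-D$ for a test of a search. The initial balance and the deposits cover these amounts. Thus Lemma~\ref{lem:sound} holds, and with it Lemmas~\ref{lem:run} and~\ref{lem:search}. In Lemma~\ref{lem:account}, the deposits add at most $E$ per switch in total.

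\paragraph{Shared tables are rarely too low.} Call an episode \emph{bad for $i$} if during it $U_i(s)<V(s)-1/K$ for some $s$. We drop the index $i$ from $\alpha_i$ and $\ell_i$.

Tables only decrease within a stage. So if a stage contains a bad episode, all of $Q$ lies outside $\Pi_\bot(U_i)$ when the stage ends. The mass outside $\Pi_\bot(U_i)$ is at most $\alpha$. Hence the normalizing constant after a stage of length $n\le\ell$ is at most
\[
1-\tfrac\alpha2\I\{\text{complete}\}+\alpha(e^{n/\ell}-1)
\le\exp\bigl(2\alpha n/\ell-\tfrac\alpha2\I\{\text{complete}\}\bigr).
\]
Let $n_{\rm bad}$ count the bad episodes in stages that have ended, and let $n_{\rm com}$ count the complete stages. No cut meets $Q$, and $\xi(Q)\le1$. Therefore
\[
\frac{n_{\rm bad}}{\ell}+\frac{\alpha\,n_{\rm com}}2\le\frac{2\alpha K}{\ell}+N\ln(2HK)\le3N\iota.
\]
Since $\alpha\ge\eps/(4H)$, we have $\alpha K/N\ge1/4$, and so $\ell\le5\alpha K/N$. Including the last stage, table $i$ has $\Ot(2^{-i}K)$ bad episodes. It has at most $n_{\rm com}+K/\ell+1=\Ot(2^iN)$ stages, and hence $\Ot(2^iN^2)$ tests.

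\paragraph{Bids are earned.} Every switch opens a shared test or starts a run. By Lemma~\ref{lem:account} and the choice of $I$,
\begin{align*}
\sum_k(b_k-G_k)
&\le\sum_{i=0}^I\Ot(2^iN^2)\Bigl(\frac{H^2A}{2^i\eps}+S_1D+E\Bigr)+R\cdot\#\{\text{runs}\}\\
&=\Ot(N^2H^2A/\eps)+R\cdot\#\{\text{runs}\}.
\end{align*}

\paragraph{Bids are high enough.} Put $y_k=V(s_1^k)-1/K-b_k$. Let $\cK$ be the union of the sets that Lemma~\ref{lem:search} provides for the searches. The winning bid is at least the bid of the search, so
\[
\sum_{k\in\cK}y_k+R\cdot\#\{\text{runs}\}\le\Ot(S_1R).
\]
If there are searches, then maximality of $I$ gives $H^2A/\Delta<2S_1ND$, and so $S_1R=\Ot(S_1^2N^3D)$. If there are none, the left side is zero.

For $k\notin\cK$ we have $y_k\le2\Delta$. This follows from Lemma~\ref{lem:search} when $\Delta<H$, and from $b_k\ge-\eps$ when $\Delta=H$. Also $y_k\le2^i\eps$ whenever $k$ is not bad for $i$. Considering the least such $i$, if there is one, gives
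\[
y_k\le\eps+\sum_{i=0}^I2^{i+1}\eps\,\I\{k\text{ is bad for }i\}.
\]
These terms sum to $\Ot(\eps K)$. Adding the three bounds and \eqref{eq:azuma}, we obtain
\[
\Reg_D(K)=\Ot\bigl(\eps K+N^2H^2A/\eps+S_1^2N^3D\bigr).
\]
The choice of $\eps$ completes the proof. \qed

\section{Polynomial-time variants}\label{app:poly}

The only expensive step of \vcut{} is \eqref{eq:fill}. We now replace it by elementary updates. The bandit update is a separable convex problem with one equality constraint, which we count as a polynomial-time operation.

\begin{theorem}\label{thm:poly}
There are polynomial-time algorithms with the following guarantees, each holding with probability at least $1-p$.
\begin{enumerate}
\item[(a)] For a fixed initial state, $\Reg_D(K)=\Ot(H^2N^{3/2}\sqrt{AK}+H^2N^3D)$.
\item[(b)] For adversarial initial states, $\Reg_D(K)=\Ot(H^{4/3}(NA)^{1/3}K^{2/3}+H\sqrt{S_1NDK})$.
\end{enumerate}
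\end{theorem}

At $D=0$, the bound in (b) is at most $\Ot(H^{5/3}S^{1/3}A^{1/3}K^{2/3})$.

\begin{proof}
(a) We construct a run that satisfies Lemma~\ref{lem:run} with $M=\Ot(H^2N^3)$. The claim then follows from \eqref{eq:size}.

Each state keeps a partition of $[0,H]$ into dyadic cells, initially a single cell. A \emph{phase} starts with $U\equiv H$ and new tests. When the test at $s$ fails, $U(s)$ crosses one cell down to the next endpoint, and that test is replaced. A test with $U(s)=0$ has nonnegative gains and cannot fail.

The phase ends as soon as $U(x)<v$. Every state that moved then bisects the last cell it crossed. Let $T'=NH\lceil\log_2(2H^2K)\rceil$. The run refutes $v$ once $T'+1$ phases have ended. It obeys (R) and plays only when $U(x)\ge v$. During a phase each state has at most $T'+1$ cells, so the run opens at most $M=N(T'+2)^2$ tests.

It remains to show that no target $v\le V(x)-1/K$ is refuted. Let
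\[
e_h=\max_{s\in\cS_h}\bigl(V(s)-U(s)\bigr)_+,\qquad e_{H+1}=0.
\]
These numbers only increase during a phase. If $s\in\cS_h$ last crossed a cell of length $w(s)$, then Lemma~\ref{lem:sound} gives $V(s)-U(s)\le e_{h+1}+w(s)$.

When the phase ends, $e:=\max_he_h>1/K$. Some $h$ has $e_h-e_{h+1}\ge e/H$. A state $s$ attaining $e_h>0$ must have moved, and it satisfies
\[
w(s)\ge e/H>1/(HK),\qquad 0<V(s)-U(s)\le Hw(s).
\]
So every phase bisects a cell of some length $w>1/(HK)$ whose lower endpoint lies in $[V(s)-Hw,V(s))$. For each state and each length there are at most $H$ such cells, so there are at most $T'$ in all. A cell is bisected only once. Hence at most $T'$ phases end.

(b) Use one table, initially $U\equiv H$, and tests with $S_1D$ in place of $D$. Then Lemma~\ref{lem:sound} holds for arbitrary initial states. When the test at $s$ fails, lower $U(s)$ by $\Delta/H$, stopping at zero, and replace the test.

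Lemma~\ref{lem:sound} gives $e_h\le e_{h+1}+\Delta/H$ at all times, so $U\ge V-\Delta$. At most $N(2+H^2/\Delta)$ tests are opened. By Lemma~\ref{lem:account},
\[
\sum_k\bigl(V(s_1^k)-G_k\bigr)\le2\Delta K+\Ot\Bigl(\frac{NH^2}{\Delta}\Bigl(\frac{H^2A}{\Delta}+S_1D\Bigr)\Bigr).
\]
Take $\Delta$ within a factor two of $\max\{(NAH^4/K)^{1/3},\,H\sqrt{S_1ND/K}\}$ and apply \eqref{eq:azuma}. If this maximum exceeds $H$, the bound is trivial.
\end{proof}

\end{document}
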